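# Averaging and the Complexity of Fixed Points for Maps That Are Well Behaved at Every Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that, at every point, the Jacobian of a $C^1$ map on $R^n$ contracts by a factor $a<1$ in some norm. The norm may depend on the point, but it lies within a factor $M$ of the Euclidean norm. We determine how much this property helps a method that sees only values of the map.

Our main tool is an approximation theorem. A $C^1$ map whose Jacobians are bounded and have uniformly bounded resolvents at all *real* numbers of modulus at least $a$ is, after auxiliary variables are added, a uniform limit of maps with this property, for any factor between $a$ and 1.

For $1/2\le a<1$, large $M$ and sufficiently small $\epsilon$, we deduce that reaching residual $\epsilon$ from unit distance takes $(1-a)^{-\Theta(M)}\log(1/\epsilon)$ evaluations in the worst case over all dimensions. Nested averaging gives the upper bound, and the lower bound holds for all randomized methods. We also characterize the bounded open spectral regions for which uniform resolvent bounds always permit dimension-independent computation. No bound on second derivatives is assumed.

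**Key Words:** Fixed Point Problems, Averaging Schemes, Markus–Yamabe Condition, Convex Integration, Oracle Complexity.

## 1 Introduction

Consider the problem

$$\text{Find } x^*\in R^n \text{ with } T(x^*)=x^* \tag{1}$$

for a $C^1$ map $T:R^n\to R^n$. The standard local test for the iteration $x_{k+1}=T(x_k)$ asks that the Jacobian have spectral radius below one [17]. Suppose that $T$ passes this test everywhere and uniformly:

$$\|DT(x)^k\|\le Ma^k\qquad\text{for all } x\in R^n \text{ and } k\ge0. \tag{2}$$

Let $\mathcal P(a,M)$ be the class of such maps, in all dimensions. We call its members *pointwise stable* when $a<1$. They are well behaved near each point, but the norm in which they contract changes from point to point.

Epelman, Magnanti and Perakis [9] proposed averaging with well-behaved maps as a general way to enlarge the class of solvable problems. The basic object is the trajectory $x_\lambda=\lambda g+(1-\lambda)T(x_\lambda)$, which for constant $g$ appears in Halpern [12]. Their paper ends with expansive maps, for which their scheme needs a contraction that already has the right fixed point. This raises two questions. Which expansive maps can averaging handle? And can a better method exploit information that averaging ignores?

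The second question is a natural one for (2). Since $\lambda$ is real, the trajectory is sensitive only to real eigenvalues, whereas (2) controls the whole complex spectrum. We show that this additional information disappears under uniform limits.

- **Approximation (Theorem 1 and Corollary 1).** A $C^1$ map with bounded derivative has uniformly nonsingular averaging trajectories if and only if, after averaging with the identity and adding auxiliary variables, it is a uniform limit of pointwise stable maps with common constants.

- **Complexity (Theorems 2 and 3).** Let $N(a,M,\epsilon)$ be the number of evaluations needed, in the worst case over all dimensions, to reach residual $\epsilon$ when a fixed point lies in the unit ball. There are absolute constants $c_0,M_0>0$ such that, for $1/2\le a<1$, $M\ge M_0$ and $0<\epsilon<(1-a)/8$,
$$\frac1{64}(1-a)^{-c_0M}\log\frac{1-a}{8\epsilon}\;\le\;N(a,M,\epsilon)\;\le\;(1-a)^{-4M}\Big\lceil\log_2\frac{2M}{\epsilon}\Big\rceil .$$
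For $a=1$ and $M\ge M_0$, the complexity is $\epsilon^{-\Theta(M)}$ as $\epsilon\to0$.

- **General spectral conditions (Theorem 4).** Suppose the resolvents of the Jacobians are uniformly bounded outside a bounded open set $\Sigma\not\ni1$. Dimension-independent computation is possible for every value of the bound exactly when $\Sigma$ does not contain real numbers on both sides of 1.

These lower bounds are nonlinear phenomena. For an affine member of $\mathcal P(a,M)$, plain iteration has residual at most $2Ma^k$. Thus, for fixed $a$, the dependence on $M$ changes from at most logarithmic for affine maps to exponential for general maps.

LaSalle [13] asked whether spectral radius below one at every point forces global convergence of the iteration. This is the discrete form of the problem of Markus and Yamabe [14], and the answer is negative (see Cima et al. [6], [7]). Those counterexamples concern one particular iteration, while Theorem 3 applies to every method based on values of $T$.

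Park and Ryu [18] found the exact deterministic complexity for Euclidean contractions and nonexpansive maps, which is the case $M=1$. For expansive maps, Diakonikolas [8] and Bravo, Cominetti and Lee [2] analyzed Halpern's iteration, and Alacaoglu, Kim and Wright [1] treated cohypomonotone problems. These works assume inequalities in one fixed norm. Chen, Epperly, Mahoney, Meyer and Urschel [4] determined the complexity of linear systems with spectrum in a polar rectangle. We use those spectra, which violate (2), and disguise them by convex integration, the technique of Nash [15] and Gromov [11]. To our knowledge, the approximation theorem and the resulting lower bounds are new.

**Preliminaries:**

Norms are Euclidean unless stated otherwise. A *method with $N$ evaluations* chooses at most $N$ points adaptively, measurably and possibly at random. It receives the exact values of $T$ at these points and outputs a point $\hat x$. It *succeeds* on $T$ if $\|\hat x-T(\hat x)\|\le\epsilon$ with probability at least $1/2$.

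We let $N(a,M,\epsilon)$ be the least $N$ for which, in every dimension, some method succeeds on all $T\in\mathcal P(a,M)$ having a fixed point in the unit ball.

For a matrix $J$, put $R_t(J)=(I-tJ)^{-1}J$. A bound on an inverse includes the assertion that it exists. For $\tau=1/t$,

$$R_t(J)=J+(\tau I-J)^{-1}J^2,\qquad (\tau I-J)^{-1}=tI+t^2R_t(J). \tag{3}$$

We call $T$ *regular* if $R_t(DT(x))$ is bounded uniformly over $x\in R^n$ and $t\in[0,1]$. This is what we mean by uniformly nonsingular averaging trajectories. By (3), it says that $DT$ is bounded and $(\tau I-DT(x))^{-1}$ is uniformly bounded for real $\tau\ge1$.

We use Hadamard's theorem [17, Section 5.3]: a $C^1$ map of $R^n$ whose Jacobians have uniformly bounded inverses is a diffeomorphism onto $R^n$.

**Proposition 1:** *Let $T$ be $C^1$ and let $t$ be real. Then $\|R_t(DT(x))\|\le\mu$ for all $x$ if and only if*

$$\|T(x)-T(y)\|\le\mu\,\|(x-tT(x))-(y-tT(y))\|\qquad\text{for all }x,y. \tag{4}$$

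*In that case $I-tT$ is a diffeomorphism of $R^n$. If $T\in\mathcal P(a,M)$ and $|t|<1/a$, these statements hold with $\mu=Ma/(1-a|t|)$.*

**Proof:** Since $(I-tJ)^{-1}=I+tR_t(J)$, the derivative bound lets us apply Hadamard's theorem to $I-tT$. The map $T\circ(I-tT)^{-1}$ then has derivative of norm at most $\mu$, which gives (4).

Conversely, differentiating (4) gives $\|Jv\|\le\mu\|(I-tJ)v\|$ for $J=DT(x)$. Hence $I-tJ$ is injective and $\|R_t(J)\|\le\mu$. The last assertion follows from $R_t(J)=\sum_{k\ge0}t^kJ^{k+1}$. □

**Proposition 2:** *Let $T\in\mathcal P(a,M)$. For $0\le\sigma\le1$, the map $(1-\sigma)I+\sigma T$ lies in $\mathcal P(1-\sigma+\sigma a,M)$. If $\psi$ is $C^1$ and $\|D\psi\|\le\eta$ everywhere, then $T+\psi\in\mathcal P(a+M\eta,M)$.*

**Proof:** The norm $\|v\|_x=\sup_{k\ge0}a^{-k}\|DT(x)^kv\|$ satisfies $\|v\|\le\|v\|_x\le M\|v\|$ and $\|DT(x)v\|_x\le a\|v\|_x$. Conversely, any norms with these properties imply (2). Both claims now follow from the triangle inequality in $\|\cdot\|_x$. □

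## 2 Averaging Trajectories and Limits of Well-Behaved Maps

### 2.1 A Balancing Lemma

The construction rests on one observation. If a real quantity $s$ oscillates with mean zero and mean square one, then $1+\zeta s$ has mean 1, and $s(1+\zeta s)$ has mean $\zeta$. Their ratio is always the real number $s$, although the ratio of their means is the complex number $\zeta$. Rapid oscillations can therefore replace a complex spectral parameter by a real one.

A single oscillation acts in only one direction. The next lemma combines many of them so that the resulting real parameter is nearly the same in all directions. It uses the familiar balancing strategy of stepping orthogonally to the accumulated error (compare Spencer [20]).

**Lemma 1:** *For $n\ge1$ and $0<\eta<1$, there are vectors $v_1,\dots,v_K\in R^n$ and smooth functions $\chi_k=\chi_k(s_1,\dots,s_{k-1})$ with values in $[0,1]$ such that, for every $s\in[-1,1]^K$,*

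$$\sum_k\chi_k^2\,v_kv_k^\top=I,\qquad \Big\|\sum_k\chi_ks_k\,v_kv_k^\top-tI\Big\|\le\eta\ \text{ for some } t\in[-1,1]. \tag{5}$$

**Proof:** Every symmetric matrix of trace zero has zero diagonal in some orthonormal basis. To see this, choose a unit vector on which its quadratic form vanishes and continue in the orthogonal complement.

Put $\gamma=\eta^2/(64\sqrt n)$. By compactness, there are orthonormal bases $(e_{\rho1},\dots,e_{\rho n})$, $1\le\rho\le r$, such that the functions

$$f_\rho(X)=\sum_i(e_{\rho i}^\top Xe_{\rho i})^2$$

satisfy $\min_\rho f_\rho(X)<\gamma^2$ for every symmetric trace-zero $X$ with Frobenius norm $\|X\|_F\le1$.

Choose an integer $w\ge2r^{3/2}/\eta$ and disjoint nondegenerate compact intervals $I_1,\dots,I_w\subset(\gamma^2,4\gamma^2)$. Extend the list by $I_{j+w}=I_j$. Let $h_j:R\to[0,\pi/2]$ be smooth, equal to $\pi/2$ to the left of $I_j$, and equal to 0 to its right. Let $m$ be a large multiple of $w$.

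Given numbers $s_{j\rho i}\in[-1,1]$, start with $X_0=0$ and, for rounds $j=1,\dots,m$, define

$$\chi_{j\rho}=\sin h_j(f_\rho(X_{j-1}))\prod_{\rho'<\rho}\cos h_j(f_{\rho'}(X_{j-1})),$$

$$\Delta_j=\frac1m\sum_{\rho,i}\chi_{j\rho}s_{j\rho i}\,e_{\rho i}e_{\rho i}^\top,\qquad X_j=X_{j-1}+\Delta_j-\frac{\operatorname{tr}\Delta_j}{n}I .$$

Telescoping gives

$$\sum_\rho\chi_{j\rho}^2=1-\prod_\rho\cos^2h_j(f_\rho(X_{j-1})). \tag{6}$$

Hence $c_j:=\sum_\rho\chi_{j\rho}\le\sqrt r$, $\|\Delta_j\|_F\le\sqrt{rn}/m$ and $\|X_j\|_F\le\sqrt{rn}$.

Call round $j$ *exceptional* if $f_\rho(X_{j-1})\in I_j$ for some $\rho$. In every other round, $c_j\le1$. When $m$ is large, each $f_\rho(X_j)$ varies over $w$ consecutive rounds by less than the smallest gap between the intervals. Each $\rho$ then makes at most one of those rounds exceptional. Consequently,

$$\frac1m\sum_{j=1}^mc_j\le1+\frac{r^{3/2}}w\le1+\frac\eta2. \tag{7}$$

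If $\chi_{j\rho}\ne0$, then $f_\rho(X_{j-1})<4\gamma^2$. The Cauchy–Schwarz inequality gives $\operatorname{tr}(X_{j-1}\Delta_j)\le2\gamma\sqrt n\,c_j/m$, and so

$$\|X_j\|_F^2\le\|X_{j-1}\|_F^2+\frac{4\gamma\sqrt n\,c_j}{m}+\frac{rn}{m^2}.$$

Taking also $m\ge8rn/\eta^2$ and using (7), we obtain $\|X_j\|_F\le\eta/2$ for all $j$. Thus in every round some $f_\rho$ is below $\gamma^2$, and the sum in (6) equals one.

Order the triples $k=(j,\rho,i)$ lexicographically, and set $v_k=e_{\rho i}/\sqrt m$ and $\chi_k=\chi_{j\rho}$. The first part of (5) follows. For the second, $\sum_j\Delta_j=X_m+t'I$, where $|t'|\le1+\eta/2$ by (7). □

### 2.2 The Approximation Theorem

A *padding* of $T$ is a map

$$\hat T(x,y,z)=(T(x)+y,\,0,\,0)\qquad\text{on } R^n\times R^n\times R^K.$$

After one step its auxiliary variables vanish and it iterates $T$. Its fixed points are the points $(x^*,0,0)$ with $x^*$ a solution of (1).

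We impose the following conditions, where $a>0$ and $\mu\ge1$.

**A1** The map $T:R^n\to R^n$ is $C^1$.

**A2** $\|R_t(DT(x))\|\le\mu$ for all $x$ and all *real* $t$ with $|t|\le1/a$.

**Theorem 1:**

*I) For $0<a<b$ there is a constant $C=C(a,b)$ with the following property. If $T$ satisfies A1–A2, then some padding of $T$ is a limit, uniformly on the whole space, of maps in $\mathcal P(b,C\mu)$. If $T$ is $C^\infty$, these maps can be chosen $C^\infty$.*

*II) Conversely, suppose $T$ satisfies A1 and some padding of $T$ is a pointwise limit of maps in $\mathcal P(a,M)$. Then $\|R_t(DT(x))\|\le Ma/(1-a|t|)$ for all $x$ and all real $t$ with $|t|<1/a$.*

**Proof:** Part II follows from Proposition 1, because (4) passes to pointwise limits and can be restricted to $y=0$, $z=0$. We prove Part I in four steps.

*Step 1: The oscillating terms.* Fix $\kappa\in(a/b,1)$, depending only on $a$ and $b$, and put $\beta=a/\kappa<b$. Choose a smooth periodic function $s:R\to[-1,1]$ with mean zero and mean square $\kappa$. There are periodic functions $p,q$ with

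$$p'=s,\qquad q'=s^2/\kappa-1.$$

Apply Lemma 1 with $\eta=\min\{1/2,\,a/(4\mu)\}$. Let $\omega>0$ be small. All $O(\cdot)$ terms below are uniform in the variables, with constants independent of $\omega$.

For $(u,z)\in R^n\times R^K$, set

$$\theta_k=v_k^\top u+z_k,\quad s_k=s(\theta_k/\omega^k),\quad p_k=\omega^kp(\theta_k/\omega^k),\quad q_k=\omega^kq(\theta_k/\omega^k),$$

and $\chi_k=\chi_k(s_1,\dots,s_{k-1})$. Define four functions of $(u,z)$:

$$P=\frac1a\sum_k\chi_kp_kv_k,\qquad Q=\sum_k\chi_k^2q_kv_k,\qquad Y=-\beta\sum_k\chi_k^3p_kv_k,\qquad Z=(-\beta\chi_kp_k)_{k\le K}.$$

Each is $O(\omega)$.

Let $V$ have rows $v_k^\top$, and put $\Gamma=\operatorname{diag}(\chi_k)$, $S=\operatorname{diag}(s_k)$ and $W=\Gamma V$. By (5), $W^\top W=I$.

The derivative of $\chi_k$ is $O(\omega^{1-k})$, while $p_k$ and $q_k$ are $O(\omega^k)$. Therefore, up to operators of norm $O(\omega)$, the derivatives of the four functions in a direction $(\dot u,\dot z)$ are

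$$\begin{aligned}
\dot P&=a^{-1}W^\top S\dot\theta,&\qquad \dot Q&=W^\top\Gamma(S^2/\kappa-I)\dot\theta,\\
\dot Y&=-\beta W^\top\Gamma^2S\dot\theta,& \dot Z&=-\beta\Gamma S\dot\theta,
\end{aligned} \tag{8}$$

where $\dot\theta=V\dot u+\dot z$. In particular, $D_uP=\Theta+O(\omega)$, with $\Theta=a^{-1}V^\top\Gamma SV$. By (5), at each point there is a real $t$ with

$$|t|\le1/a,\qquad\|\Theta-tI\|\le1/(4\mu).$$

*Step 2: The approximating map.* Let $J$ be any Jacobian of $T$. Suppose $\Theta'=tI+E$, with $t$ real, $|t|\le1/a$ and $\|E\|\le1/(2\mu)$. The factorization $I-J\Theta'=(I-tJ)(I-R_t(J)E)$ and A2 give

$$\|H(\Theta')\|\le2\mu,\qquad\text{where } H(\Theta')=(I-J\Theta')^{-1}J. \tag{9}$$

For small $\omega$, this applies to both $\Theta$ and $D_uP$.

Since $(I-J\Theta')^{-1}=I+H(\Theta')\Theta'$, Hadamard's theorem shows that the equation

$$u=T(x+P(u,z)) \tag{10}$$

has a unique solution $u=u(x,z)$. By the implicit function theorem, this solution is as smooth as $T$. Define

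$$G(x,y,z)=\big(u+y+Q(u,z),\;Y(u,z),\;Z(u,z)\big).$$

Condition A2 at $t=0$ makes $T$ Lipschitz. Hence $u=T(x)+O(\omega)$ and $G=\hat T+O(\omega)$ on the whole space.

At a given point, let $J=DT(x+P(u,z))$. Define a linear map $\mathcal J$ by

$$\mathcal J(\dot x,\dot y,\dot z)=(\dot u+\dot y+\dot Q,\ \dot Y,\ \dot Z),\qquad \dot u=J(\dot x+\dot P), \tag{11}$$

using the expressions (8) exactly. By (9), these equations determine $\dot u$. Differentiating (10) gives the same formulas with $O(\omega)$ errors in (8). Since

$$H(\Theta')-H(\Theta)=H(\Theta')(\Theta'-\Theta)H(\Theta),$$

it follows that $DG=\mathcal J+O(\omega)$.

*Step 3: The complex resolvent.* Let $\zeta$ be complex with $|\zeta|\le1/b$. For a complex vector $(\dot x,\dot y,\dot z)$, write $(I-\zeta\mathcal J)(\dot x,\dot y,\dot z)=(f_1,f_2,f_3)$. Thus

$$\dot x=f_1+\zeta(\dot u+\dot y+\dot Q),\qquad\dot y=f_2+\zeta\dot Y,\qquad\dot z=f_3+\zeta\dot Z. \tag{12}$$

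The last equation gives

$$(I+\zeta\beta\Gamma S)\dot\theta=V\dot u+f_3. \tag{13}$$

Because $\beta/a=1/\kappa$ and the diagonal matrices commute,

$$S/a+\zeta\Gamma(S^2/\kappa-I)-\zeta^2\beta\Gamma^2S=(S/a-\zeta\Gamma)(I+\zeta\beta\Gamma S).$$

Combining this identity with (8), (13) and $W^\top\Gamma V=I$, we obtain

$$\dot P+\zeta\dot Q+\zeta^2\dot Y=(\Theta-\zeta I)\dot u+W^\top(S/a-\zeta\Gamma)f_3 .$$

When we substitute this into (12), the terms $\zeta\dot u$ cancel:

$$\dot x+\dot P=\Theta\dot u+f_1+\zeta f_2+W^\top(S/a-\zeta\Gamma)f_3 .$$

The coefficient of $\dot u$ is now the real, nearly scalar matrix $\Theta$. Equations (9) and (11) therefore yield

$$\|\dot u\|\le2\mu\big(\|f_1\|+\|f_2\|/b+2\|f_3\|/a\big).$$

Multiplying (13) by $\Gamma$ gives

$$\|\Gamma\dot\theta\|\le\frac{\|\dot u\|+\|f_3\|}{1-\beta/b}.$$

By (8), each of $\dot Q,\dot Y,\dot Z$ has norm at most $\max\{1/\kappa,\beta\}\|\Gamma\dot\theta\|$. Returning to (12), we conclude that

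$$\|(\dot x,\dot y,\dot z)\|\le C_1\mu\,\|(f_1,f_2,f_3)\|,$$

where $C_1$ depends only on $a$ and $b$. Hence $\|(I-\zeta\mathcal J)^{-1}\|\le C_1\mu$.

*Step 4: Powers of the Jacobian.* For all sufficiently small $\omega$, Steps 2 and 3 give $\|(I-\zeta DG)^{-1}\|\le2C_1\mu$ at every point and for all $|\zeta|\le1/b$. The Taylor coefficients of this function of $\zeta$ are the powers of $DG$. Cauchy's estimate gives $\|(DG)^k\|\le2C_1\mu\,b^k$. Letting $\omega\to0$ completes the proof. □

**Corollary 1:** *A $C^1$ map $T$ is regular if and only if, for some $\sigma\in(0,1]$, $b\in(0,1)$ and $M\ge1$, a padding of $T_\sigma=(1-\sigma)I+\sigma T$ is a uniform limit of maps in $\mathcal P(b,M)$.*

**Proof:** We have $(1-\sigma+\sigma\tau)I-DT_\sigma=\sigma(\tau I-DT)$. Thus $T$ is regular exactly when $T_\sigma$ is, and Part II proves sufficiency.

Now let $T$ be regular, with $\|DT\|\le L$. By the Neumann series, $(\tau I-DT)^{-1}$ is uniformly bounded for real $\tau\ge1-\delta$, for some $\delta\in(0,1)$, and for $\tau\le-L-1$. Take $\sigma=1/(L+2)$. The corresponding rays for $T_\sigma$ are $[1-\sigma\delta,\infty)$ and $(-\infty,0]$. By (3), $T_\sigma$ satisfies A2 with $a=1-\sigma\delta$. Apply Part I with $a<b<1$. □

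**Example:**

The expansive example in [9, Section 4.1] is $T(x_1,x_2)=3(x_2,-x_1)$. It satisfies $\|R_t(DT)\|=3/\sqrt{1+9t^2}\le3$ for every real $t$. For any $b>0$, a padding of this map is therefore uniformly approximable by smooth maps whose Jacobians all have spectral radius at most $b$. Nevertheless, every sufficiently close approximant has orbits that grow at least as fast as $2^k$.

## 3 Approximate Averaging Trajectories

We next show that averaging solves the regular problems. The scheme is a warm-started form of the classical method of continuity. Gaponenko [10] used nested contraction iterations for Lipschitz monotone equations, and Chaffey et al. [3] use a similar continuation argument to prove incremental stability.

Fix weights $1=\lambda_0>\lambda_1>\dots>\lambda_\ell\ge0$. For an anchor $g\in R^n$, define

$$r_j(x,g)=x-\lambda_jg-(1-\lambda_j)T(x).$$

Set $\Phi_0(x,g)=g$. To compute $\Phi_{j+1}(x,g)$, form the outside average

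$$g'=\frac{\lambda_{j+1}}{\lambda_j}\,g+\Big(1-\frac{\lambda_{j+1}}{\lambda_j}\Big)T(x)$$

and apply $\Phi_j(\cdot,g')$ three times, starting at $x$. The first inner call reuses $T(x)$, so $\Phi_j$ needs at most $3^{j-1}$ evaluations for $j\ge1$.

**Lemma 2:** *Suppose that, for each $j<\ell$, inequality (4) holds at $t=1-\lambda_j$ with a constant $\mu_j$ satisfying $(\lambda_j-\lambda_{j+1})\mu_j\le1/3$. Then, for all $j\le\ell$, $x$ and $g$,*

$$\|r_j(\Phi_j(x,g),g)\|\le\tfrac12\|r_j(x,g)\|.$$

**Proof:** For $j=0$ the left side is zero. Assume the claim for $j$, and put $y=\Phi_{j+1}(x,g)$ and $r=r_{j+1}(x,g)=r_j(x,g')$. Then $\|r_j(y,g')\|\le\|r\|/8$. By (4),

$$\|T(y)-T(x)\|\le\mu_j\|r_j(y,g')-r\|\le\tfrac98\mu_j\|r\|.$$

Finally,

$$r_{j+1}(y,g)=r_j(y,g')-(\lambda_j-\lambda_{j+1})(T(y)-T(x)),$$

which has norm at most $(\frac18+\frac38)\|r\|$. □

**Remark:**

Let $T$ be regular with bound $\mu\ge1$. We may take $\ell=\lceil3\mu\rceil$ equal steps ending at $\lambda_\ell=0$. Each application of $\Phi_\ell$ then halves $\|x-T(x)\|$, at a cost independent of $n$.

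By Proposition 1, $T$ has a unique fixed point $x^*$, and $\|x-T(x)\|$ is within a factor $1+\mu$ of $\|x-x^*\|$. A fixed power of $\Phi_\ell$ is therefore contractive around $x^*$. For regular maps, this supplies the auxiliary map required in [9, Section 4.1] without knowledge of the solution.

**Theorem 2:** *Let $M\ge1$ and $0<\epsilon<1$. Deter\-ministic nested averaging gives*

$$N(a,M,\epsilon)\le(1-a)^{-4M}\lceil\log_2(2M/\epsilon)\rceil\qquad(0<a<1),$$

$$N(1,M,\epsilon)\le(4M/\epsilon)^{4M}\lceil\log_2(8M^2/\epsilon)\rceil .$$

**Proof:** Choose a final weight $\lambda\in[0,1)$ with $d=1-a(1-\lambda)>0$. Put $d_j=1-a(1-\lambda_j)$ and

$$\lambda_{j+1}=\max\{\lambda,\ \lambda_j-d_j/(3Ma)\},$$

stopping when $\lambda_\ell=\lambda$. Proposition 1 shows that Lemma 2 applies. Before the last step, $d_{j+1}=(1-1/(3M))d_j$. Hence $\ell-1\le3M\log(1/d)$, and $\Phi_\ell$ costs at most $3^{\ell-1}\le d^{-4M}$ evaluations.

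Start at $x=0$ with anchor $g=0$. The initial residual is at most $\|T(0)\|\le2M$. For $a<1$, taking $\lambda=0$ proves the first bound.

For $a=1$, take $\lambda=\epsilon/(4M)$. After $\lceil\log_2(2M/\lambda)\rceil$ applications, the vector $r=x-(1-\lambda)T(x)$ has norm at most $\lambda$. For a fixed point $x^*$ in the unit ball, (4) gives

$$\|T(x)-x^*\|\le(M/\lambda)\|r-\lambda x^*\|\le2M.$$

Thus $\|x-T(x)\|=\|r-\lambda T(x)\|\le(2M+2)\lambda\le\epsilon$. □

## 4 Lower Bounds for Arbitrary Methods

### 4.1 Transferring Hardness from a Uniform Limit

A method with exact arithmetic might detect a tiny perturbation and then examine its oscillations. Uniform approximation alone therefore does not immediately transfer a randomized lower bound. We handle this by masking the oscillations with smooth random noise.

Consider a family $\mathcal G$ of $C^\infty$ maps and a nonempty compact set $\Omega\subset\mathbb C$ satisfying the following conditions.

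**B1** The family $\mathcal G$ is closed under finite direct sums and conjugation by Euclidean isometries.

**B2** For each $\tau\in\Omega$, some real linear map $A_\tau$ is a uniform limit of members of $\mathcal G$, has no eigenvalue equal to 1, and acts on an invariant Euclidean plane as multiplication by $\tau$.

**B3** Every real polynomial $p$ of degree at most $N$ with $p(1)=1$ satisfies $\max_{\tau\in\Omega}|(1-\tau)p(\tau)|\ge\gamma$.

**Lemma 3:** *Assume B1–B3, and let $0<\epsilon<\gamma/8$ and $\eta>0$. In some dimension, every method with $N$ evaluations fails to succeed on some $C^\infty$ map $T=G+\psi$, where $G\in\mathcal G$, $\|D\psi\|\le\eta$ everywhere, and $T$ has a fixed point in the unit ball.*

**Proof:**

*Step 1: A hard affine map.* This step is a version of the standard reduction to Krylov methods (see Nemirovsky [16] and Chewi et al. [5]).

The integral $\int|(1-\tau)p(\tau)|^2d\nu$ is convex and continuous in $p$. It is linear and continuous on the compact convex set of probability measures $\nu$ on $\Omega$. By B3 and the minimax theorem [19], one measure makes it at least $\gamma^2$ for every admissible $p$. Only finitely many moments are involved, so Carathéodory's theorem lets us use finitely many atoms $\tau_i$, with weights $w_i$.

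Let $A=\bigoplus_iA_{\tau_i}$, a $d\times d$ matrix. Choose $v$ with a component of length $\sqrt{w_i}/2$ in the $i$th invariant plane. Then $\|v\|=1/2$ and

$$\|(I-A)p(A)v\|\ge\gamma/2 \tag{14}$$

for every admissible $p$.

Identify $R^n$, where $n=dm$, with the $d\times m$ matrices under the Frobenius norm. Put $X^*=ve_1^\top$ and $L_0(X)=X^*+A(X-X^*)$. Let $L=U\circ L_0\circ U^{-1}$, where $U$ is a uniformly random orthogonal transformation of $R^n$.

Run any method on $L$, revealing $U$ only as it is needed. Let $E$ be the span of the previous queries and answers. Conditional on the history and on $U^{-1}|_E$, the remaining restriction of $U^{-1}$ is a uniformly random isometry between the orthogonal complements.

The image under $U^{-1}$ of a new query can therefore be generated in $U^{-1}E+\operatorname{span}\{\xi\}$, where $\xi$ is a fresh standard Gaussian matrix. Indeed, the projection of $\xi$ onto $(U^{-1}E)^\perp$ has a uniform direction. Generating the answer reveals $U$ on at most one further direction and preserves the conditional uniformity. Treat the output $\hat x$ as one more query, without an answer. Induction gives

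$$U^{-1}\hat x=\pi(A)(I-A)X^*+\sum_{i=1}^{N+1}\pi_i(A)\xi_i,$$

where the $\xi_i$ are independent Gaussian matrices, the polynomials may depend on the run, and $\deg\pi<N$.

Let $\Pi$ project $R^m$ onto the orthogonal complement of all rows of the $\xi_i$. Multiply the residual of $U^{-1}\hat x$ under $L_0$ on the right by $\Pi$. Applying (14) with $p(\tau)=1-(1-\tau)\pi(\tau)$ gives

$$\|\hat x-L(\hat x)\|\ge(\gamma/2)\|\Pi e_1\|.$$

By rotational invariance, the expectation of $\|e_1-\Pi e_1\|^2$ is at most $d(N+1)/m$. Fix $m$ so large that $\|\Pi e_1\|\ge1/2$ with probability at least $0.9$. Every method with $N$ evaluations then satisfies

$$\Pr\{\|\hat x-L(\hat x)\|>2\epsilon\}\ge0.9. \tag{15}$$

*Step 2: The noise.* Choose a smooth function $f:R^n\to[0,1]$ supported in $[-1,1]^n$ and equal to one on $[-\frac12,\frac12]^n$. Define

$$\psi=\sum_{l\ge1}\psi_l,\qquad\psi_l(x)=\alpha_l\sum_{k\in\mathbb Z^n}\xi_{lk}f(2^lx-k),\qquad\alpha_l=\alpha2^{-l^2}.$$

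Here the $\xi_{lk}$ are independent of everything else and uniform on $[-1,1]^n$. Every realization is $C^\infty$. Choose $\alpha>0$ so small that, for all realizations,

$$\|D\psi\|\le\eta,\qquad\|\psi\|\le\delta:=\min\Big\{\frac\epsilon2,\ \frac1{4\|(I-A)^{-1}\|}\Big\}.$$

Fix a method, which we may assume never repeats a query. Call its run on $L+\psi$ the *reference run*. A method with access to $L$ can generate $\psi$ itself, so (15) holds for this run.

The reference run has finitely many distinct queries. Hence, for some $l$, with probability at least $0.9$ they are pairwise more than $2^{1-l}$ apart in the maximum norm.

*Step 3: Replacing the affine map.* By B1 and B2, there is $G_0\in\mathcal G$ such that $G=U\circ G_0\circ U^{-1}\in\mathcal G$ satisfies

$$\sup_x\|G(x)-L(x)\|\le\delta':=\min\Big\{\delta,\ \frac{\alpha_l}{10n(N+1)}\Big\}.$$

Compare the run on $T=G+\psi$ with the reference run. Condition on $U$, the method's random choices, and all noise levels other than $l$.

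As long as the queries are separated as above, each value $\psi_l(x_i)$ involves only random vectors that have not appeared before. One of its terms is uniform on $[-\alpha_l,\alpha_l]^n$. Translating its distribution by $G(x_i)-L(x_i)$ thus changes it by at most $n\delta'/\alpha_l$ in total variation.

Coupling the answers successively, we can make the two outputs agree except with probability at most $0.1+Nn\delta'/\alpha_l\le0.2$. Since $\|T-L\|\le\epsilon$ everywhere, (15) shows that the run on $T$ has residual above $\epsilon$ with probability at least $0.7$. Some fixed $U$ and $\psi$ retain this failure probability.

Finally, let $x^*=UX^*$. The continuous map

$$x\mapsto x^*+(I-DL)^{-1}(T(x)-L(x))$$

takes its values in the unit ball, by the choice of $\delta$. Brouwer's theorem gives it a fixed point there, which is also a fixed point of $T$. □

### 4.2 Pointwise Stable Maps

We need one estimate for polynomials. Chen et al. [4] obtain the sharp exponent for these sets. The following elementary bound is enough here.

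**Lemma 4:** *Let $0<h\le5/8$, $0<\theta\le1$ and*

$$\Omega_0=\{re^{i\phi}:h\le r\le1,\ \theta\le|\phi|\le\pi\}.$$

*Every polynomial $p$ of degree at most $N$ with $p(0)=1$ satisfies $\max_{\Omega_0}|p|\ge\exp(-64Nh^{1/\theta})$.*

**Proof:** The function $u=\log(|p|/\max_{\Omega_0}|p|)$ is subharmonic, and it is nonpositive on $\Omega_0$.

Bernstein's growth inequality says that a polynomial of degree at most $N$, bounded by one on $[-1,1]$, has modulus at most $(2|w|+1)^N$ at $w\in\mathbb C$. Rescaling the segment $[-1,-5/8]\subset\Omega_0$ shows that $u\le N\log21\le4N$ on the unit disc.

Put $\nu=1/\theta$ and $m=\max\{0,\max_{|z|\le h}u(z)\}$. On the sector $h\le r\le1$, $|\phi|\le\theta$, we have $\cos\nu\phi\ge1/2$. Comparing boundary values with a harmonic function gives

$$u(re^{i\phi})\le\big(8Nr^\nu+2m(h/r)^\nu\big)\cos\nu\phi$$

on this sector.

If $4h^\nu\le1$, then $u\le32Nh^\nu+m/2$ on the whole circle $r^\nu=4h^\nu$. The maximum principle yields $m\le64Nh^\nu$. If $4h^\nu>1$, the same bound follows from $m\le4N$. Since $u(0)\le m$, the result follows. □

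**Theorem 3:** *There are absolute constants $c_0,M_0>0$ such that, for $M\ge M_0$:*

*I) If $1/2\le a<1$ and $0<\epsilon<(1-a)/8$, then*

$$N(a,M,\epsilon)\ge\frac1{64}(1-a)^{-c_0M}\log\frac{1-a}{8\epsilon}.$$

*II) If $0<\epsilon\le1/48$, then $N(1,M,\epsilon)\ge\frac1{64}(24\epsilon)^{-c_0M}$.*

*Both bounds remain true if the maps are required to be $C^\infty$.*

**Proof:** Let $B_\phi$ be multiplication by $1+e^{i\phi}$ on $\mathbb C=R^2$. For $|\phi|<\pi$, the reciprocal of this number is $\frac12-\frac i2\tan(\phi/2)$. Hence

$$\|R_t(B_\phi)\|\le4/|\phi|\qquad\text{for all real } t \text{ and } 0<|\phi|\le\pi. \tag{16}$$

Let $C_0=C(1/16,1/8)$ be the constant of Theorem 1. Set $M_0=4C_0$, $c_0=1/(8C_0)$ and

$$\theta=4C_0/M\le1,\qquad h=\tfrac54(1-a)\le5/8.$$

For $\theta\le|\phi|\le\pi$, Theorem 1 shows that a padding $\hat B_\phi$ is a uniform limit of smooth maps in $\mathcal P(1/8,M)$.

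For $h\le\sigma\le1$, Proposition 2 then shows that $(1-\sigma)I+\sigma\hat B_\phi$ is a uniform limit of smooth maps in $\mathcal P(a',M)$, where $a'=1-7h/8<a$. This linear map acts on an invariant plane as multiplication by $1+\sigma e^{i\phi}$, and its remaining eigenvalues equal $1-\sigma$.

Thus B1 and B2 hold for $\Omega=1+\Omega_0$ and the smooth members of $\mathcal P(a',M)$. By Lemma 4, B3 holds with $\gamma=h\exp(-64Nh^{1/\theta})$.

Apply Lemma 3 with $\eta=(a-a')/M$. The resulting hard map belongs to $\mathcal P(a,M)$ by Proposition 2. A successful method must therefore have $\gamma\le8\epsilon$, that is,

$$N\ge\frac1{64}h^{-1/\theta}\log\frac h{8\epsilon}.$$

Part I follows from $1-a\le h\le\sqrt{1-a}$. For Part II, take $a=1-24\epsilon$ and use $\mathcal P(a,M)\subseteq\mathcal P(1,M)$. □

### 4.3 General Spectral Conditions

Let $\Sigma\subset\mathbb C$ be a bounded open set with $1\notin\Sigma$. Let $\mathcal S(\Sigma,M)$ consist of the $C^1$ maps satisfying

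$$\|(\tau I-DT(x))^{-1}\|\le M\qquad\text{for all } x \text{ and all complex } \tau\notin\Sigma.$$

By Hadamard's theorem, each member has a unique fixed point $x^*$, and $\|x-x^*\|\le M\|x-T(x)\|$. As before, we consider the members with $\|x^*\|\le1$.

**Theorem 4:**

*I) If $\Sigma$ misses at least one of the real rays $(1,\infty)$ and $(-\infty,1)$, then, for every $M$, nested averaging applied to $T$ or to $2I-T$ reaches residual $\epsilon\le1/2$ in $O(\log(1/\epsilon))$ evaluations. The constant depends only on $\Sigma$ and $M$.*

*II) If $\Sigma$ meets both rays, there are $M$ and $\epsilon>0$ for which no finite number of evaluations suffices in all dimensions, even for randomized methods and $C^\infty$ maps.*

**Proof:**

I) If $\Sigma\subset\{|\tau|<r\}$, Cauchy's formula gives $\|DT\|\le r^2M$. By (3), either $T$ or $2I-T$ is regular, according to which ray is missed, with a bound depending only on $r$ and $M$. The two maps have the same fixed points and residual norms. Apply the remark following Lemma 2.

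II) Choose real numbers $c_-<1<c_+$ in $\Sigma$, and put $\rho=(c_+-c_-)/2$. Choose $b>0$ so that $\Sigma$ contains the open discs of radius $2\rho b$ about both points.

By (16) and Theorem 1, there is one $M_1$ such that, for every $\pi/2\le|\phi|\le\pi$, a padding $\hat B_\phi$ is a uniform limit of smooth maps $G\in\mathcal P(b,M_1)$. For these maps,

$$\|(\tau I-DG)^{-1}\|\le M_1/b\qquad\text{whenever } |\tau|\ge2b.$$

Both $c_-I+\rho G$ and $c_+I-\rho G$ therefore lie in $\mathcal S(\Sigma,M_2)$, with $M_2=M_1/(\rho b)$.

The numbers $c_-+\rho(1+e^{i\phi})$ and $c_+-\rho(1+e^{i\phi})$ trace the two halves of the circle $\Omega$ with diameter $[c_-,c_+]$. Thus B1 and B2 hold for $\Omega$ and the smooth members of $\mathcal S(\Sigma,M_2)$.

Since $\Omega$ encloses 1, the maximum principle gives B3 for every $N$, with $\gamma=\min\{1-c_-,\,c_+-1\}$. Apply Lemma 3 with $\epsilon=\gamma/9$ and $\eta=1/(2M_2)$. By the Neumann series, the hard maps lie in $\mathcal S(\Sigma,2M_2)$. □

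**Example:**

Let $\Sigma$ consist of the open discs of radius $1/4$ about 0 and 2. The polynomial $(\tau(2-\tau))^k$ equals one at $\tau=1$ and has modulus at most $(9/16)^k$ on $\overline\Sigma$. Polynomial iteration therefore solves the affine members of $\mathcal S(\Sigma,M)$ in $O(\log(M/\epsilon))$ evaluations. For large $M$ and small $\epsilon$, Theorem 4 shows that the nonlinear members admit no dimension-independent bound at all.

Our lower bounds use large dimensions and maps whose second derivatives are not bounded in advance. They concern values of $T$ and do not cover a separate oracle for derivatives. We have also not determined the best constant multiplying $M$ in the exponent, or the smallest padding needed in Theorem 1.
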